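# MAJORITY INFLUENCE BLOCKING WITH ADVERSARIAL SEEDS IS HARD TO APPROXIMATE ON TYPICAL BARABÁSI-ALBERT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence blocking asks where to place $k$ correcting seeds so that a rumor reaches few nodes. Experiments with majority thresholds on Barabási-Albert networks have found integrality gaps close to 1, which suggests that these networks make the problem easy. We prove that they do not when the rumor's seeds are chosen adversarially. We use strict majority thresholds and the sequential Barabási-Albert model with any fixed number $m\ge2$ of edges per new node, either undirected or randomly oriented. Unless NP $\subseteq$ BPP, no polynomial-time algorithm approximates the blocked influence within $n^{1-\varepsilon}$ for all seed sets on any fixed positive fraction of these networks. This holds even if the algorithm may exceed the budget by a constant factor. Under the same assumption, polynomial-time relaxations have gaps of the same size, and the negative spread has no approximation scheme. The proof shows that a small fraction of seeds can reprogram the thresholds of almost all old nodes at once. In contrast, we show that the oriented benchmark, with 10% random seeds and half as many blockers, is solved exactly in linear time with high probability.

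Keywords: Influence Blocking Maximization. Preferential Attachment. Hardness of Approximation. Integrality Gap.

## 1 INTRODUCTION

Hardness proofs for misinformation problems use networks built for the purpose. Experiments use networks meant to resemble social ones, and there the same problems often look easy. A tempting explanation is that realistic networks lack the structures that hardness requires.

The work of (Boneti et al., 2023; Boneti, 2024) is an example. It studies influence blocking with majority thresholds, gives an NP-hardness reduction, and proposes an integer linear program. On randomly oriented Barabási-Albert networks with random negative seeds, the measured average integrality gap stays below 1.1. An analytic bound on the gap is left open.

Two things are random in that experiment: the network and the seeds. They deserve different treatment. A disinformation campaign cannot redesign a social network, but it can choose where to start. We therefore ask whether a random network alone is enough to make blocking tractable.

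### 1.1 CONTRIBUTIONS

We answer this question negatively, for strict majority thresholds and every fixed $m\ge2$. With probability as close to 1 as desired, one sampled network encodes every Hitting Set instance up to a fixed polynomial size. Only the negative seeds depend on the instance. A hitting set saves $\Omega(n)$ nodes, while a small blocking set that does not encode one saves at most $n^{\varepsilon}$ (Theorem 2).

Unless NP $\subseteq$ BPP, this excludes approximation ratios and integrality gaps of $n^{1-\varepsilon}$ for the blocked influence, on any fixed positive fraction of networks with worst-case seeds (Corollary 3). The exponent is optimal, since blocking one threatened node already achieves ratio $n$.

Two steps of the proof may be useful elsewhere. Small seed sets, however chosen, start only small majority cascades in these networks (Theorem 5). Also, seeds placed on young nodes can adjust the thresholds of almost all old nodes independently (Lemmas 6 and 7).

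Finally, we show that the random seeds of the benchmark can be contained completely by a one-step rule (Theorem 10).

#### 1.1.1 Organization

Section 2 reviews earlier work, and Section 3 describes the models. Section 4 defines the problem and states the main theorem. Section 5 shows how seeds control thresholds, and Section 6 gives the reduction. Section 7 treats random seeds, and Section 8 concludes.

## 2 RELATED WORKS

Influence blocking with competing threshold cascades was introduced by (He et al., 2012). On worst-case networks, threshold problems are known to be very hard to approximate. See (Kempe et al., 2003) for influence maximization, (Chen, 2009) for target sets, and (Kuhlman et al., 2015) for blocking. The closely related anchored $k$-core problem is hard to approximate within $n^{1-\varepsilon}$ (Bhawalkar et al., 2015) and is NP-hard on planar graphs (Chitnis et al., 2013). Our final gadget follows the usual pattern of such proofs: a covering instance guards a large set of nodes.

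Some hardness results come closer to realistic networks. (Ferrante et al., 2008) construct hard graphs with power-law degrees. (Schoenebeck and Tao, 2019) prove hardness of influence maximization in hierarchical blockmodels. In both cases the reduction designs the graph or its distribution. We know of no earlier inapproximability result for blocking on networks sampled from the model of (Barabási and Albert, 1999) itself.

Hard instances have been found inside random graphs in other settings. (Dreier and Rossmanith, 2019) do this for model checking with adversarial labels, and (Austrin and Risse, 2022) do it for proof complexity. Our additional difficulty is that unused nodes cannot be discarded. They keep following the majority rule, and a seed meant for one node also influences others.

Cascades on preferential attachment graphs with a constant threshold were studied by (Amin Abdullah and Fountoulakis, 2018). In that setting a sublinear seed set can take over the network, in contrast with Theorem 5.

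We borrow three tools: the urn representation of (Berger et al., 2014), the depth-first search argument of (Ben-Eliezer et al., 2012), and the method of cutting a long path into pieces joined by further random edges, as in (Fountoulakis et al., 2008).

## 3 DIFFUSION AND NETWORK MODELS

### 3.1 SIMPLIFIED COMPETITIVE LINEAR THRESHOLD MODEL

We use the SCLT model of (Boneti, 2024). Let $\delta_{\rm in}(v)$ be the number of arcs entering $v$, counted with multiplicity, and put

$$r(v)=\lfloor\delta_{\rm in}(v)/2\rfloor+1 .$$

The process starts from disjoint sets $S^-$ and $S^+$ of negative and positive seeds. An inactive node permanently takes a sign once at least $r(v)$ of its in-arcs come from nodes of that sign.

A set is *closed* if no outside node $v$ receives $r(v)$ or more arcs from it. We write $\operatorname{cl}(A)$ for the smallest closed set containing $A$.

**Lemma 1.** *The final negative set is obtained from $S^-$ by repeatedly adding any node $v\notin S^+$ that receives at least $r(v)$ arcs from the current set.*

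*Proof.* Every negative node outside $S^-$ arises by such an addition. Conversely, let $v\notin S^+$ receive at least $r(v)$ arcs from the final negative set. It is not inactive, because the process has ended. It is not positive, because $2r(v)>\delta_{\rm in}(v)$. So it is negative. □

### 3.2 BARABÁSI-ALBERT MODEL

Fix $m\ge2$. The nodes are $1,\dots,n$, and each node $t\ge2$ *owns* $m$ *slots*. The slots of node 2 pick node 1. Later slots are filled one at a time, and a slot of $t$ picks a node $j<t$ with probability proportional to its current degree. Each slot creates an edge between its owner and its pick. Parallel edges are kept.

Each slot also carries an independent fair coin, which points toward or away from its owner. In the *oriented network*, the coin directs the edge. In the *undirected network*, each edge acts as two opposite arcs. Statements apply to both networks unless we say otherwise. Distances and components ignore directions.

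We use two results of (Berger et al., 2014, Theorems 2.1 and 2.2).

**(F1)** Let $\psi_1=1$, and let $\psi_j\sim\operatorname{Beta}(m,(2j-3)m)$ be independent for $2\le j\le n$. Put

$$W_j=\prod_{i=j+1}^n(1-\psi_i),\qquad w_j=\psi_jW_j ,$$

so that $W_j=w_1+\dots+w_j$. The network can be generated as follows: given these *weights*, all slots are independent, and a slot of $t$ picks $j<t$ with probability $w_j/W_{t-1}$.

**(F2)** The ball of any fixed radius around a uniformly random node converges in distribution to the corresponding ball of a locally finite random tree.

We write $w(A)=\sum_{j\in A}w_j$. The abbreviation *whp* means with probability tending to 1 as $n\to\infty$.

## 4 PROBLEM DEFINITION

Let $s^-_{\rm end}(S^+)$ be the final number of negative nodes, which we call the *negative spread*. The *blocked influence* is

$$\sigma(S^+)=s^-_{\rm end}(\emptyset)-s^-_{\rm end}(S^+).$$

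> **Problem** (Influence Blocking Maximization in the SCLT model)**.**
> **Input:** a network $G$, a negative seed set $S^-$, and a budget $k$.
> **Output:** a set $S^+$ of at most $k$ nodes outside $S^-$ that maximizes $\sigma(S^+)$, or equivalently minimizes $s^-_{\rm end}(S^+)$.

The two objectives have different approximation ratios, and we treat both. We reduce from the following problem.

> **Problem** (Hitting Set)**.**
> **Input:** a finite set of elements and a nonempty family of nonempty subsets.
> **Output:** a smallest set of elements that meets every member of the family.

Hitting Set is NP-hard to approximate within any constant factor (Bellare et al., 1993).

**Theorem 2.** *Fix $m\ge2$ and $\varepsilon,\eta\in(0,1)$, and let $u=\lfloor n^{\varepsilon/30}\rfloor$. There is $c>0$ such that, for large $n$, the network has the following property with probability at least $1-\eta$. For every Hitting Set instance with at most $u$ elements and at most $u$ sets, there is a set $S^-$ of at most $\eta n$ negative seeds for which:*

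*(a) every hitting set of size $k$ yields a set $S^+$ of size $k$ with $\sigma(S^+)\ge cn$;*

*(b) every $S^+$ with $|S^+|\le u$ and $\sigma(S^+)>n^\varepsilon$ yields a hitting set of size at most $|S^+|$.*

*The network can be sampled in polynomial time, up to error $o(1)$, together with data from which $S^-$ and both conversions are computable in polynomial time.*

Say that a guarantee holds on a *fraction $\pi$ of networks* if, for all large $n$, the sampled network has probability at least $\pi$ of satisfying it for every $S^-$ and $k$.

**Corollary 3.** *Fix $m\ge2$, $\varepsilon,\pi\in(0,1)$ and $a\ge1$. There is $c'>0$ such that, unless NP $\subseteq$ BPP, neither of the following exists.*

*(i) A polynomial-time algorithm that uses at most $ak$ positive seeds and, on a fraction $\pi$ of networks, approximates the budget-$k$ optimum within $n^{1-\varepsilon}$ for blocked influence, or within $1+c'$ for negative spread.*

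*(ii) A valid relaxation, solvable in polynomial time, whose gap on a fraction $\pi$ of networks is at most $n^{1-\varepsilon}$ for blocked influence, or at most $1+c'$ for negative spread.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$ and $\eta=\pi/4$, and put $c'=c/2$. Given a Hitting Set instance, choose $n$ polynomially large so that $u$ is at least $a$ times the instance size. Sample the network and compute $S^-$.

For (i), run the algorithm for every $k$ up to the number of elements. With probability at least $\pi/2$, both its guarantee and the conclusion of Theorem 2 hold. When $k$ is the Hitting Set optimum, the output then blocks at least $cn^\varepsilon$ nodes in the first case and at least $cn/2$ in the second. By (b), we obtain a hitting set of size at most $ak$. Hitting sets can be checked, so repetition gives a randomized $a$-approximation.

For (ii), the relaxation gives an upper bound on the optimal $\sigma$. In the second case this bound is $s^-_{\rm end}(\emptyset)$ minus the relaxed spread. If a hitting set of size $k$ exists, the bound is below $cn$ with probability at most $\pi/4+o(1)$. Otherwise, with probability at least $3\pi/4-o(1)$, it is at most $n^{1-\varepsilon/2}$ or $n^{\varepsilon/2}+cn/2$, respectively. Both are below $cn$, so repetition decides Hitting Set. □

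## 5 CONTROLLING THRESHOLDS WITH SEEDS

### 5.1 BASIC ESTIMATES

Call a node *$L$-deep* if it ends a directed walk of $L$ nodes that all have in-degree 1. The undirected network has no such nodes.

**Lemma 4.** *Fix $x,\rho\in(0,1)$ and an integer $L\ge1$.*

*(a) Whp, uniformly in $t\ge xn$, we have $W_t=(1+o(1))\sqrt{t/n}$, and the sum of $\psi_j$ over odd $j\in(t/2,t)$ is $(\ln2)/4+o(1)$.*

*(b) Whp, every set of at most $\rho n$ nodes has weight at most $3\rho^{1/4}$.*

*(c) For $v=\lceil xn\rceil$, the variable $nw_v$ converges in distribution to $Z=\xi/(2m\sqrt x)$, where $\xi\sim\operatorname{Gamma}(m,1)$. In the oriented network, the number of in-arcs of $v$ from later nodes converges jointly to a Poisson variable with mean $mZ(1-\sqrt x)$.*

*(d) For every $\eta>0$ there is $\rho'>0$ such that, for large $n$, with probability at least $1-\eta$, every set of at most $\rho'n$ nodes has at most $\eta n$ nodes within distance $L$.*

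*(e) The expected number of $L$-deep nodes is at most $(2^{-L}+o(1))n$.*

*Proof.* The $\psi_j$ are independent, with mean $1/(2j-2)$ and $i$-th moment $O(j^{-i})$. Kolmogorov's inequality and the expansion $\ln(1-\psi)=-\psi+O(\psi^2)$ give (a).

For (b), the first $\sqrt\rho\,n$ nodes have weight at most $2\rho^{1/4}$ whp. Since $\mathbb E\psi_j^2\le 3/(8(j-1)^2)$, Chebyshev's inequality gives $\sum_{j>\sqrt\rho n}\psi_j^2\le1/(\sqrt\rho\,n)$ whp. By Cauchy-Schwarz, any $\rho n$ later nodes have weight at most $\rho^{1/4}$.

For (c), the variable $2mv\psi_v$ converges to $\xi$. Given the weights, the arc count is a sum of independent indicators with vanishing means. Their total mean is $\frac m2w_v\sum_{t>v}1/W_{t-1}$. Now apply (a).

For (d), let $b$ be a large constant. At most $b|A|$ nodes both lie within distance $L$ of $A$ and have at most $b$ nodes in their ball of radius $2L$. By (F2), the expected fraction of nodes with a larger ball is arbitrarily small for large $b$ and $n$. Apply Markov's inequality.

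For (e), by (F2) we may assume that the ball of radius $L$ around the node is a tree. Reveal coins while walking backward. A node with $i$ unrevealed edges has exactly one in-arc among them with probability $i2^{-i}\le1/2$. □

### 5.2 SMALL SETS HAVE SMALL CLOSURES

**Theorem 5.** *For every $\eta>0$ there is $\rho>0$ such that, for large $n$, with probability at least $1-\eta$, every set $A_0$ of at most $\rho n$ nodes satisfies $|\operatorname{cl}(A_0)|\le\eta n$.*

*Proof.* In the undirected network, each added node strictly decreases the number of edges leaving the current set. Initially, each such edge is owned by a node within distance 1 of $A_0$. Lemma 4(d) finishes this case.

Now consider the oriented network. Let $\alpha>0$ be a sufficiently small constant, and put

$$L=\lceil\alpha^{-1/100}\rceil,\qquad\beta=\alpha^{3/5},\qquad\rho=\alpha^5 .$$

A node is *early* if its index is at most $\beta n$, and *late* otherwise.

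**Step 1: exceptional nodes.** Let $B$ consist of the nodes $v$ with at least one of these properties:

- $\delta_{\rm in}(v)>m\alpha^{-7}$;
- $v$ is incident with parallel edges;
- $v$ is $L$-deep;
- $nw_v>L(\delta_{\rm in}(v)+1)$.

There are at most $\alpha^7n$ nodes of the first kind. The next two kinds are bounded by (F2) and Lemma 4(e).

For the last kind, use Lemma 4(c). If $x>1/4$, the property requires $\xi\ge mL$. If $x\le1/4$, it requires $Z\ge L$ and a Poisson variable of mean at least $Z$ to be at most $Z/2$. Each event has probability at most $e^{-L/8}$ for large $L$. Integrating over $x$ and adding the four bounds gives $\mathbb E|B|\le\alpha^6n$ for large $n$.

For $x\le1/4$, the limiting probability that node $\lceil xn\rceil$ has in-degree at most $40m$ is at most

$$\int_0^\infty y^{m-1}\Pr\!\left[\operatorname{Poisson}\!\left(\tfrac{y}{4\sqrt x}\right)\le40m\right]dy=O(x^{m/2})=O(x).$$

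So the expected number of such early nodes is $O(\beta^2n)$.

By Markov's inequality and Lemma 4, the following hold together with probability $1-O(\alpha^{1/10})$:

- $|B|\le\alpha^5n$;
- at most $\alpha^{11/10}n$ early nodes have in-degree at most $40m$;
- every set of at most $2\alpha^5n$ nodes has weight at most $\alpha$;
- $W_{\lfloor\beta n\rfloor}\ge\sqrt\beta/2$.

**Step 2: a backward search.** Fix weights satisfying the last inequality. Call disjoint sets $(A,K)$ *admissible* if

$$|A\cup K|\le0.51\alpha n,\qquad w(A\cup K)\le4\alpha L .$$

For such a pair, mark $A\cup K$ and let $K$ be generation 0. Scan the nodes of generations $0,\dots,L-1$, one at a time and in order of generation. Scanning $v$ reveals all its in-arcs. An in-arc is a *hit* if its tail is already marked.

If $v\in K$ or $\delta_{\rm in}(v)=1$, we then mark each unmarked tail of weight at most $2L/n$ and put it in the next generation. We abort if the total number of new marks would exceed $3\alpha Ln$. The marked set $M$ therefore always satisfies

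$$|M|\le4\alpha Ln,\qquad w(M)\le10\alpha L^2 .$$

We claim that whp no admissible pair produces $0.9\alpha n$ hits owned by late nodes.

Given the search history, the unrevealed slots are independent. Each is conditioned only on the head of its arc being unscanned. For a slot of a late node $t$, this condition has probability at least $\frac12(1-w(M)/W_{t-1})\ge\frac14$. So the slot picks $j$ with a specified direction with conditional probability at most $2w_j/W_{t-1}$.

Each possible arc is tested at most once. Hence the conditional means of the numbers of late hits, summed over all scans, total at most

$$\frac{4m|M|\,w(M)}{W_{\lfloor\beta n\rfloor}}\le320\,mL^3\alpha^{1.7}n\le\alpha^{1.66}n=:\mu .$$

Within a scan, different slots give conditionally independent hits. Thus the total number $H$ of late hits satisfies $\mathbb E z^H\le e^{(z-1)\mu}$ for $z\ge1$. Taking $z=0.9\alpha n/\mu$ gives

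$$\Pr[H\ge0.9\alpha n]\le\left(\frac{e\mu}{0.9\alpha n}\right)^{0.9\alpha n}\le\alpha^{0.58\alpha n}.$$

There are at most $(2e/(0.51\alpha))^{0.51\alpha n}\le\alpha^{-0.52\alpha n}$ admissible pairs. The union bound proves the claim.

**Step 3: a large cascade forces many hits.** Assume the conclusions of Steps 1 and 2. Let $|A_0|\le\rho n$, put $A=A_0\cup B$, and build $\operatorname{cl}(A)$ one node at a time. Let $K$ be the set of added nodes with in-degree at least 2, and put $d=\sum_{v\in K}r(v)$.

Suppose that $d$ reaches $\alpha n$, and stop at that moment. Degrees outside $B$ are bounded, so $d\le1.01\alpha n$. Also $|K|\le d/2$ and $\sum_{v\in K}(\delta_{\rm in}(v)+1)\le2d$, which gives $w(K)\le2dL/n$. Thus $(A,K)$ is admissible. Each new generation of its search has at most $2d$ nodes, so the search does not abort.

Let $C$ be the set of added nodes of in-degree 1 that have a directed path to $K$ through added nodes of in-degree 1. No added node is $L$-deep, so such a path has fewer than $L$ nodes before $K$. Nodes of $C$ have weight at most $2L/n$. Hence all of $C$ is marked and scanned.

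At least $d+|C|$ arcs lead from $A\cup K\cup C$ into $K\cup C$. If one of them is not a hit, its tail lies in $C$ and is marked during that scan. None of these arcs are parallel, so this happens at most once per node of $C$. At least $d$ of the arcs are therefore hits.

At most $2d/(40m)$ nodes of $K$ have in-degree above $40m$. So the number of these hits owned by early nodes is at most

$$m\left(2\alpha^5n+\alpha^{11/10}n+\frac{2d}{40m}\right)\le\frac d{10}.$$

This contradicts Step 2. Hence $d<\alpha n$ throughout, and $|A\cup K|\le\alpha n$ at the end.

**Step 4: the remaining nodes.** Every other node of $\operatorname{cl}(A)$ has in-degree 1, and following in-arcs backward from it leads to $A\cup K$. For any $L_0$, such a node is either $L_0$-deep or within distance $L_0$ of $A\cup K$. Choose $L_0$ large in terms of $\eta$, and then $\alpha$ small. Parts (d) and (e) of Lemma 4, with Markov's inequality, finish the proof. □

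### 5.3 PRIVATE ARCS

Fix a small $\gamma>0$. Let $h=\lfloor\gamma n\rfloor$, and let $O=\{1,\dots,h\}$ be the *old* nodes. Let $X$ be the closure of $O$ together with all its neighbors.

An arc from $y\notin O$ to $v\in O$ is *private* if it comes from the only edge joining $O$ to the component of $y$ in $G[X\setminus O]$. Let $P(v)$ and $Q(v)$ count the private and the remaining in-arcs of $v$. Neither $X$ nor the set of private arcs depends on the edges inside $O$.

**Lemma 6.** *Let $U\subseteq O$. For $v\in U$, let $\delta_U(v)$ count its in-arcs from $U$, and put $Q_{\rm out}(v)=Q(v)-\delta_U(v)$. Suppose that integers $\theta(v)\ge0$ satisfy*

$$|2\theta(v)-\delta_U(v)+Q_{\rm out}(v)|\le P(v)-2\qquad(v\in U).\tag{5.1}$$

*Then one can compute $S^-\subseteq X\setminus U$ such that, for every $S^+$, the negative nodes outside $S^-$ are exactly those reached by the following process. Start from the empty set, and repeatedly add any $v\in U\setminus S^+$ that receives at least $\theta(v)$ arcs from added nodes.*

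*Proof.* Put $x_v=r(v)-\theta(v)-Q_{\rm out}(v)$. Since $\delta_{\rm in}=P+\delta_U+Q_{\rm out}$, we have

$$2x_v=P(v)+\delta_U(v)-Q_{\rm out}(v)-2\theta(v)+i$$

for some $i\in\{1,2\}$. So $0\le x_v\le P(v)$.

Select $x_v$ private in-arcs of each $v\in U$. Obtain $S^-$ from $X$ by removing $U$ and the components of the unselected private in-arcs of $U$. Distinct private arcs have distinct components, so $v$ receives exactly $r(v)-\theta(v)$ arcs from seeds.

No node outside the closed set $X$ turns negative. In the oriented network, a removed component receives no arc from the rest of $X$. In the undirected network it receives one, but every node has $r\ge2$. So no node of a removed component turns negative. Lemma 1 completes the proof. □

Given a constant $\Lambda$, call $v\in O$ *tunable* if $P(v)\ge3Q(v)+\Lambda$. Write $o_\gamma(1)$ for a quantity whose upper limit as $n\to\infty$ tends to 0 as $\gamma\to0$.

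**Lemma 7.** *For fixed $\Lambda$, we have $\mathbb E|X|=o_\gamma(1)\,n$, and the expected number of old nodes that are not tunable is $o_\gamma(1)\,h$.*

*Proof.* The first statement follows from Lemma 4(d) and Theorem 5.

For an integer $L\ge1$, call a node $y$ *good* if both of the following hold:

- its ball of radius $L+1$ induces a tree and avoids $X$;
- no directed path with $L$ arcs starts at $y$ and then visits only nodes of in-degree 1.

The last node of such a path is $L$-deep and determines $y$. By (F2) and Lemma 4(d,e), the expected fraction of nodes that are not good is at most $2^{-L}+o_\gamma(1)$. Letting $L$ grow slowly as $\gamma\to0$ makes this $o_\gamma(1)$.

Let $y$ be good in $G$. Take one slot of $y$, with pick $z$. Form $G'$ by changing this slot so that it gives an arc $f$ from $y$ to some $v\in O$. We claim that $f$ is private in $G'$.

Let $T$ consist of $y$ and the nodes reached from it by directed paths that avoid this slot and visit only nodes of in-degree 1 after $y$. All of $T$ lies within distance $L-1$ of $y$. The set $X\cup T$ contains $O$ and its neighbors in $G'$. It is also closed in $G'$, by the following three cases.

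- The node $z$ has no neighbor in $X\cup T$ in $G'$.
- Any other outside node with an arc from $T$ has exactly one such arc, none from $X$, and in-degree at least 2.
- Every remaining outside node has the same in-arcs as in $G$, where $X$ is closed.

The only edge between $T$ and $X$ in $G'$ is that of $f$. This proves the claim.

Now condition on the weights. Let $b_y$ be the conditional probability that $y$ is not good, and put $b=\frac1n\sum_yb_y$, so that $\mathbb Eb=o_\gamma(1)$. By (F1), $G'$ has the law of $G$ conditioned on the slot giving $f$. Therefore

$$\Pr[\text{the slot gives }f\text{ and }f\text{ is not private}]\le b_y\Pr[\text{the slot gives }f].$$

Let $\lambda_v$ be the conditional mean number of in-arcs of $v\in O$ from outside $O$. A slot of $y$ contributes to it in proportion to $1/W_{y-1}$, and $\lambda_v\ge nw_v/2$. Whp, $W_{y-1}\ge\frac12\sqrt{y/n}$ for all $y>h$. In that case the conditional mean number of these arcs that are not private is at most

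$$\lambda_v\,\frac{\sum_{y>h}b_y/W_{y-1}}{\sum_{y>h}1/W_{y-1}}\le\lambda_v\,\frac4n\sum_yb_y\sqrt{n/y}\le8\lambda_v\sqrt{b+1/n}.$$

Choose $v$ uniformly from $O$. By Lemma 4(c), $\lambda_v$ exceeds any fixed constant with probability $1-o_\gamma(1)$. The mean number of its in-arcs from $O$ is at most $2m$. By the inequalities of Chebyshev and Markov, with probability $1-o_\gamma(1)$ the node has at least $\lambda_v/2$ in-arcs and $Q(v)\le\lambda_v/100$. For large $\lambda_v$ it is then tunable. □

## 6 THE REDUCTION

Fix $\varepsilon$ and $\eta$ as in Theorem 2, and put

$$s=3u^2,\qquad\ell=s^5,\qquad\Delta=\lceil30/\varepsilon\rceil,\qquad\Lambda=\Delta+8 .$$

### 6.1 JUNCTIONS AND CONNECTORS

For a large constant $\omega$, let $N=\lfloor h/\omega\rfloor$ and $I=\{N+1,\dots,2N\}$. A *connector* is an even node $t\in(4N,h]$ such that:

- its first slot picks a node of $I$, its *source*, with the coin pointing toward $t$;
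- its second slot picks a node of $I$, its *target*, with the coin pointing away from $t$;
- its remaining slots pick odd nodes larger than $2N$.

Reveal the weights and the whole network, except for the identities of the connectors' sources. This determines $X$, the private arcs, and which connectors are tunable. Then reveal the sources of the connectors that are not tunable.

We call the remaining unrevealed edges *hidden*. Their sources are independent, and each equals $j\in I$ with probability $w_j/w(I)$. For $j\in I$, let $Q'(j)$ be $Q(j)$ with hidden edges omitted.

A node $j\in I$ is a *junction* if:

1. $1/(8N)\le\psi_j\le1/N$;
2. all its slots pick nodes in $\{1,\dots,N\}$;
3. $P(j)\ge3Q'(j)+\Lambda$;
4. it is the target of at least $D$ tunable connectors.

Here $D$ is a constant chosen in Section 6.2. The set $J$ of junctions is determined by the revealed information. The only edges among junctions and connectors join a connector to its source or its target.

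**Lemma 8.** *There is $\kappa=\kappa(m)>0$ with the following property. For every $D$, one can choose $\omega$ and then $\gamma$ so that, for large $n$, with probability at least $1-\eta/2$:*

- *$|X|\le\eta n$ and $|J|\ge\kappa N$;*
- *each hidden source equals any given junction with probability between $1/(16N)$ and $10/N$.*

*Proof.* By Lemma 4(a), whp $W_t/\sqrt{t/n}\in[0.9,1.1]$ for all $t\ge N$. Together with condition 1, this gives the bounds on the source probabilities. Also, whp, for every $t>4N$ the odd nodes of $(t/2,t)$ have weight at least $W_{t-1}/20$.

Condition 1 holds independently for each $j\in I$, with probability bounded below. Given typical weights, condition 2 holds independently with probability at least $2^{-m}$. So whp at least $2\kappa N$ nodes satisfy both, for some $\kappa=\kappa(m)>0$.

If $j$ satisfies condition 1, an even $t\in(4N,h]$ is a connector with target $j$ with probability at least

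$$\frac{w(I)}{2W_{t-1}}\cdot\frac{w_j}{2W_{t-1}}\cdot20^{-(m-2)}\ge\frac{\kappa'}t ,$$

where $\kappa'=\kappa'(m)>0$. Given the weights, these events are independent over $t$. Their probabilities sum to $\Omega(\log\omega)$. Take $\omega$ large. By the inequalities of Chebyshev and Markov, with probability at least $1-\eta/8$, at most $\kappa N/2$ such nodes $j$ are the target of fewer than $D$ connectors.

Now take $\gamma$ small. By Lemma 7, with probability at least $1-\eta/4$, we have $|X|\le\eta n$ and at most $\kappa N/2$ old nodes are not tunable. Each of them excludes at most one further candidate, namely itself or its target. □

### 6.2 BLOCKS AND WIRES

We regard each tunable connector as a directed path of length two from its source to its target. A *block* is a directed path through $2\ell$ junctions and the connectors between them. Its first $\ell$ junctions are *entries*, and its last $\ell$ are *exits*.

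A *link* is a further connector from an exit of one block to an entry of another. A *wire* is a directed path of blocks joined by links.

**Lemma 9.** *Let $D=D(m)$ be large, and condition on the conclusion of Lemma 8. Whp one can find, in polynomial time, disjoint blocks and a set of links with the following properties. Among the blocks are $s$ terminals and a separate reservoir $\mathcal R$ of $\Omega(N/\ell)$ blocks.*

*(a) Each ordered pair of distinct terminals is joined by a wire through $O(\log n)$ blocks. Different wires share no link or intermediate block. Intermediate blocks are neither terminals nor in $\mathcal R$.*

*(b) The reservoir stays strongly connected after deleting any set of fewer than $s$ blocks.*

*(c) Every terminal has links to at least $s$ blocks of $\mathcal R$.*

*(d) Every junction is the source of at most $\Delta$ links.*

*Proof.* For each junction, fix $D$ tunable connectors with that target. Reveal the sources of $D-1$ of them, and keep one as a spare.

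Take two disjoint subsets of $J$, each of size at least $|J|/4$. The probability that no revealed connector leads from the first to the second is at most $\exp(-\kappa(D-1)|J|/256)$. There are at most $3^{|J|}$ pairs. So for large $D$, whp every pair is joined.

Run depth-first search on the junctions, using the revealed connectors as arcs. At some moment the finished and unvisited sets have equal size. No arc leads from the former to the latter, so both are smaller than $|J|/4$. The stack is then a directed path through more than $|J|/2$ junctions. Cut it into at least $\kappa N/(5\ell)$ blocks.

In each block, choose $s^4$ spare connectors whose targets are entries. Split them into $s^2$ groups of size $s^2$. In *round* $i$, reveal the sources in group $i$ of every block. All links will come from these rounds.

The expected number of chosen spares with a given junction as source is at most $5/s$. The probability that there are more than $\Delta$ is at most $(5/s)^\Delta=o(1/n)$. This gives (d).

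Let $\mathcal Q$ be a set of at least half of the blocks, fixed before a round. We claim that the following holds with probability $1-o(1/n)$. Whenever $\mathcal Q$ is partitioned into $\mathcal A,\mathcal Y,\mathcal B$, with $\mathcal A$ and $\mathcal B$ nonempty and no link of this round from $\mathcal A$ to $\mathcal B$, we have

$$|\mathcal Y|\ge\min\{sz,\ |\mathcal Q|/4\},\qquad z=\min\{|\mathcal A|,|\mathcal B|\}.\tag{6.1}$$

For each $z$, at most $2n^{(s+1)z}$ partitions violate this inequality. In each of them, the larger of $\mathcal A$ and $\mathcal B$ has at least $3|\mathcal Q|/8$ blocks. So the probability that there is no link is at most

$$\exp\!\left(-\frac{s^2\ell\,|\mathcal A||\mathcal B|}{16N}\right)\le\exp(-\kappa s^2z/500).$$

Since $s/\log n\to\infty$, summing over $z$ proves the claim.

By (6.1), any set $\mathcal A$ of at most $|\mathcal Q|/2$ blocks has at least $|\mathcal A|/2$ out-neighbors in $\mathcal Q\setminus\mathcal A$. The same holds for in-neighbors. Hence the links of the round give $\mathcal Q$ directed diameter $O(\log n)$.

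Choose any $s$ blocks as terminals, and use one round for each ordered pair. In that round, let $\mathcal Q$ consist of the pair and all unused nonterminal blocks, and take a shortest path. Only $O(s^2\log n)=o(N/\ell)$ blocks are used in total. This gives (a).

Let $\mathcal R$ be the remaining nonterminal blocks. In one further round, apply (6.1) to $\mathcal R$, and to $\mathcal R$ together with each single terminal. This gives (b) and (c). □

### 6.3 PROOF OF THEOREM 2

With probability at least $1-\eta$, the conclusions of Lemmas 8 and 9 hold. The resulting structure does not depend on the Hitting Set instance.

**Construction.** Assign one terminal to each element, and $u+1$ terminals, called *copies*, to each set. This uses at most $s$ terminals.

The *circuit* consists of these terminals and the wires from each element to all copies of the sets containing it. The *reward* consists of the reservoir, its internal links, and the links from copies into it.

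We keep each element's block whole. In every other block used, we keep the part from the earliest entry of a selected link onward. The kept nodes, including the selected links, are *live*. The live nodes induce exactly the edges of the kept paths and links. Predecessors and successors below refer to the directions along them.

Assign thresholds as follows.

- For a circuit node, $\theta$ is its number of live predecessors. In particular, $\theta=0$ at the first node of an element's block.
- For a reward node, $\theta=1$.

For each live junction, consider the tunable connectors that have it as source and are not live. Declare half of them *dead*, rounding down, and give them $\theta=3$. Let $U$ be the set of live and dead nodes. A dead node has at most two edges within $U$, so it is never activated.

**Realizing the thresholds.** We check (5.1). At a connector $v\in U$, its left side is at most $6+Q(v)\le P(v)-2$.

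At a live junction $v$, we have $\theta(v)\le Q'(v)+1$. Hidden edges are in-arcs of $v$ only in the undirected network. There, at most $\Delta+1$ of them belong to live connectors. The others contribute at most 1 to $|\delta_U(v)-Q_{\rm out}(v)|$, by the choice of dead nodes. So the left side of (5.1) is at most

$$3Q'(v)+\Delta+4\le P(v)-2 .$$

Lemma 6 now supplies $S^-$, with $|S^-|\le|X|\le\eta n$.

Without positive seeds, the circuit turns negative in topological order. By Lemma 9(b,c), so does the whole reward. Thus $\sigma(S^+)$ is the number of live nodes that do not turn negative.

**Proof of (a).** Given a hitting set, put a positive seed on the first node of the block of each of its elements. Let $Y$ consist of these seeds, all their descendants in the circuit, and the reward. The set $Y$ is closed under successors and contains every exit of every copy.

A nonseed circuit node in $Y$ has a predecessor in $Y$, and all its successors are in $Y$. It therefore has fewer than $\theta$ live neighbors outside $Y$. A reward node has no live neighbor outside $Y$. So no node of $Y$ can be the first in $Y$ to turn negative. Hence

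$$\sigma(S^+)\ge\ell\,|\mathcal R|\ge cn$$

for a constant $c>0$.

**Proof of (b).** Let $|S^+|\le u$, and let $H$ be the set of elements whose blocks meet $S^+$. Then $|H|\le|S^+|$. Suppose that $H$ misses a set $F$ of the family. We show that $\sigma(S^+)\le n^\varepsilon$.

The $u+1$ copies of $F$, each taken with the links and intermediate blocks of its incoming wires, are disjoint. One of them avoids $S^+$. All the element blocks feeding it also avoid $S^+$, so this copy turns negative.

Call a reservoir block *damaged* if it, or a live link entering it, meets $S^+$. At most $u<s$ blocks are damaged. By Lemma 9(c), the negative copy reaches an undamaged block. By Lemma 9(b), the exits of all undamaged blocks then turn negative.

Every live node that is saved therefore belongs to one of the following:

- the circuit, the set $S^+$, or a damaged block;
- a link leaving a copy or a damaged block;
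- a block entered by such a link.

Blocks have fewer than $4\ell$ nodes, so the first item accounts for $O(s^2\ell\log n)$ nodes. By Lemma 9(d), the second consists of at most $2s\Delta\ell$ links. Thus

$$\sigma(S^+)=O(s^2\ell\log n+s\ell^2)=O(s^{11})=O(n^{11\varepsilon/15}),$$

which is at most $n^\varepsilon$ for large $n$.

**Running time.** Sample the network through (F1). Each $\psi_j$ has integer parameters, so it is an order statistic of polynomially many uniform variables. Polynomial precision gives total error $o(1)$. All later steps are closure computations, graph searches and counting. □

## 7 RANDOM SEEDS

We now return to the seed distribution and the budget used in the experiments of (Boneti, 2024).

**Theorem 10.** *In the oriented network with fixed $m\ge2$, let each node be a negative seed independently with probability $1/10$, and let $k=\lfloor|S^-|/2\rfloor$. Whp the optimal negative spread equals $|S^-|$, and an optimal solution can be found in linear time.*

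*Proof.* Let $F$ be the set of nonseed nodes $v$ that receive at least $r(v)$ arcs from seeds. Taking $S^+=F$ prevents all negative activations. So it suffices to show that $|F|\le k$ whp.

Put $g(i)=\Pr[\operatorname{Bin}(i,1/10)>i/2]$. Then $g(0)=0$, $g(1)=0.1$, $g(2)=0.01$ and $g(3)=0.028$. Also $g(i)\le0.028$ for all $i\ge4$. This is checked directly for $i\le6$, and follows from the Chernoff bound $g(i)\le0.6^i$ for $i\ge7$.

Condition on the undirected graph. Consider a node of degree $d\ge2$ without parallel edges. It lies in $F$ with probability $0.9\,\mathbb Eg(\operatorname{Bin}(d,1/2))$. The expectation is $0.0525$ for $d=2$ and $0.04475$ for $d=3$. For $d\ge4$ it is at most $\frac14(0.1)+\frac34(0.028)=0.046$. So the probability is at most $0.04725$.

These events are independent for nodes at distance greater than 2. By (F2), whp only $o(n^2)$ pairs are closer, and only $o(n)$ nodes meet parallel edges. Chebyshev's inequality gives $|F|\le0.048n$ whp. Meanwhile $k=(0.05+o(1))n$ whp. □

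On these instances, every valid relaxation that counts the seeds and assigns nonnegative cost to the other nodes has gap exactly 1. The program of (Boneti, 2024) also requires every node to receive a sign, so its measured gaps need not equal 1.

## 8 CONCLUSION

For strict majority thresholds and adversarial seeds, the blocked influence has the same approximation exponent on typical Barabási-Albert networks as on arbitrary networks, unless NP $\subseteq$ BPP. With the random seeds and the budget of the benchmark, the oriented networks give instances that a one-step rule solves exactly. Good performance on that benchmark therefore does not extend to a guarantee based on the network model alone.

Our reduction uses budgets that are a small power of $n$, and the constant $c'$ for the negative spread is not optimized. The proof concerns the sequential model, in which parallel edges are allowed. It remains open to determine the best ratio for the negative spread, and the complexity of the problem with dense random seeds and small budgets.

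## REFERENCES

Amin Abdullah, M. and Fountoulakis, N. (2018). A phase transition in the evolution of bootstrap percolation processes on preferential attachment graphs. *Random Structures & Algorithms*, 52(3):379–418.

Austrin, P. and Risse, K. (2022). Perfect matching in random graphs is as hard as Tseitin. In *Proc. of the ACM-SIAM Symposium on Discrete Algorithms*.

Barabási, A.-L. and Albert, R. (1999). Emergence of scaling in random networks. *Science*, 286(5439):509–512.

Bellare, M., Goldwasser, S., Lund, C., and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. In *Proc. of the 25th ACM Symposium on Theory of Computing*, pages 294–304.

Ben-Eliezer, I., Krivelevich, M., and Sudakov, B. (2012). The size Ramsey number of a directed path. *Journal of Combinatorial Theory, Series B*, 102(3):743–755.

Berger, N., Borgs, C., Chayes, J. T., and Saberi, A. (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Annals of Probability*, 42(1):1–40.

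Bhawalkar, K., Kleinberg, J., Lewi, K., Roughgarden, T., and Sharma, A. (2015). Preventing unraveling in social networks: The anchored k-core problem. *SIAM Journal on Discrete Mathematics*, 29(3):1452–1475.

Boneti, G. C. (2024). *Maximizing Influence Blocking with Competing Cascades Using Integer Linear Programming*. Bachelor's thesis, Universidade Federal do Paraná.

Boneti, G. C., Vignatti, A., and De Melo, R. S. (2023). Maximizing influence blocking with competing cascades using integer linear programming. In *55º Simpósio Brasileiro de Pesquisa Operacional*.

Chen, N. (2009). On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3):1400–1415.

Chitnis, R., Fomin, F. V., and Golovach, P. A. (2013). Preventing unraveling in social networks gets harder. In *Proc. of the 27th AAAI Conference on Artificial Intelligence*.

Dreier, J. and Rossmanith, P. (2019). Hardness of FO model-checking on random graphs. In *Proc. of the 14th Int. Symposium on Parameterized and Exact Computation*.

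Ferrante, A., Pandurangan, G., and Park, K. (2008). On the hardness of optimization in power-law graphs. *Theoretical Computer Science*, 393:220–230.

Fountoulakis, N., Kühn, D., and Osthus, D. (2008). The order of the largest complete minor in a random graph. *Random Structures & Algorithms*, 33(2):127–141.

He, X., Song, G., Chen, W., and Jiang, Q. (2012). Influence blocking maximization in social networks under the competitive linear threshold model. In *Proc. of the SIAM Int. Conf. on Data Mining*, pages 463–474.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proc. of the 9th ACM SIGKDD Int. Conf. on Knowledge Discovery and Data Mining*, pages 137–146.

Kuhlman, C. J., Kumar, V. S. A., Marathe, M. V., Ravi, S. S., and Rosenkrantz, D. J. (2015). Inhibiting diffusion of complex contagions in social networks: Theoretical and experimental results. *Data Mining and Knowledge Discovery*, 29(2):423–465.

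Schoenebeck, G. and Tao, B. (2019). Beyond worst-case (in)approximability of nonsubmodular influence maximization. *ACM Transactions on Computation Theory*, 11(3).
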